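# HOW MUCH BINOMIAL DATA REVEAL ABOUT THE WEIGHT OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ success probabilities are sampled from a Dirichlet process with known Beta shape and unknown weight $c$, and that each is observed through $l$ Bernoulli trials. Liu (1996) expressed the Fisher information for $\log c$ as the variance of the posterior mean number of clusters. We find its leading term, including the constant, as $n$ and $l$ both tend to infinity. The information is asymptotically $l/2$ when $l$ is below a small multiple of $\log n$, is $(c/2)\log n$ when $\log n\ll l\ll(\log n)^3$, and is $c\log n$ when $l\gg(\log n)^3$. The first transition is described by an obstacle problem and the second by a Poisson process of parabolas. Thus the binomial noise costs no information, to first order, if and only if $l/(\log n)^3\to\infty$. In all these regimes the maximum likelihood estimate, taken over a fixed compact interval with $c$ in its interior, is asymptotically normal and efficient.

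*Key words and phrases.* Dirichlet process, empirical Bayes, Fisher information, local asymptotic normality, obstacle problem, stopping set.

## 1. Introduction.

A Dirichlet process $\mathscr D(cH)$ [Ferguson (1973)] is specified by a probability measure $H$ and a weight $c>0$. The weight governs the number of clusters in a sample [Antoniak (1974)], and an empirical Bayes analysis estimates it from the data. For a directly observed sample, Korwar and Hollander (1973) showed that counting the clusters gives a consistent estimate. When the sample is observed with noise, the clusters cannot be counted, and it is less clear how much can be learned.

We study the binomial model of Berry and Christensen (1979) and Liu (1996), with a common number of trials:

1. $F\sim\mathscr D(cH)$, where $H=\mathrm{Beta}(a,b)$ is known and has density $h$.
2. Given $F$, the components of $\mathbf z=(\zeta_1,\dots,\zeta_n)$ are iid from $F$.
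3. Given $\mathbf z$, the observations $y_i\sim\mathrm{Bin}(l,\zeta_i)$ are independent.

Let $N(\mathbf z)$ be the number of distinct $\zeta_i$. Building on Lo (1984), Theorem 4 of Liu (1996) and its proof identify the score and the expected information for $d=\log c$ as
$$S_{n,l}(c)=\mathscr E\{N(\mathbf z)\mid\mathbf y\}-\mathscr EN(\mathbf z),\qquad I_{n,l}(c)=\operatorname{Var}[\mathscr E\{N(\mathbf z)\mid\mathbf y\}].$$
It follows that $I_{n,l}(c)\le\operatorname{Var}N(\mathbf z)\sim c\log n$. The identity does not say how much of this bound is attained, or whether $1/I_{n,l}$ is the asymptotic variance of the maximum likelihood estimate of $d$.

Escobar and West (1995) developed posterior simulation for $c$. Kyung, Gill and Casella (2010) examined the shape of the likelihood and found that its maximizer can be unstable. Miller and Harrison (2014) and Ascolani, Lijoi, Rebaudo and Zanella (2023) studied the posterior number of clusters when the data come from a fixed finite mixture. For estimating the binomial mixing distribution itself, Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019) obtained Wasserstein rates, which change form when $l$ is of order $\log n$. Ye and Bickel (2021) asked how many trials make the binomial noise negligible in that problem. We know of no earlier asymptotic evaluation of $I_{n,l}(c)$, or limit law for the estimate of $c$, in the binomial model.

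This paper supplies both. The score turns out to be, approximately, a centered count of the atoms of $F$ that the data can resolve. With few trials, the $l$ identifiable moments determine about $l/2$ atoms. With a moderate number, the atoms heavier than about $n^{-1/2}$ rise above the sampling noise. Lighter atoms appear only when deep gaps open between the binomial components of the heavy ones, and this requires $l$ to be of order $(\log n)^3$.

Section 2 states the results. Section 3 separates the visible atoms from the hidden ones. Section 4 solves the arcsine case explicitly, and the Appendix completes the proofs.

## 2. Some asymptotic results on the weight.

Write $L=\log n$. We first define the constants for the two transitions. For complex $z$, put
$$Q(z)=\log(|z|+|1-z|),\qquad \omega(dz)=\frac{\Delta Q}{2\pi}=\frac{d\,\mathrm{Area}(z)}{2\pi|z|\,|1-z|\,(|z|+|1-z|)^2}.$$
The function $Q$ is nonnegative and vanishes on $[0,1]$. Since $Q(z)=\log|z|+O(1)$ at infinity, $\omega$ is a probability measure.

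LEMMA 1 (Obstacle problem). *For $0<\rho<\infty$ there is a unique continuous function $\varphi$ on the Riemann sphere such that $0\le\varphi\le\rho/2$ and, as distributions,*
$$\frac{\Delta\varphi}{2\pi}=2c\varphi H-\theta\omega \tag{1}$$
*for some measurable $0\le\theta\le1$ that equals $1$ on $\{\varphi<\rho/2\}$. The function $\varphi$ is Hölder continuous. The constant*
$$A_1(c,\rho)=c\int\varphi\,dH$$
*is positive, and $A_1(c,\rho)/\rho\to c/2$ as $\rho\to0$. There is a finite $\rho_0=\rho_0(c,a,b)$ such that, for $\rho>\rho_0$, $\varphi$ does not depend on $\rho$, $\theta\equiv1$ and $A_1=1/2$.*

We use this last solution also for $\rho=\infty$.

Next let $(v_i,\tau_i)$ be a Poisson process of constant intensity $\lambda$ on $\mathbb R\times(0,\infty)$, and define
$$V(v)=\min\Big[1,\ \inf_i\{\tau_i+(v-v_i)^2\}\Big],\qquad \Psi(\lambda)=\mathscr E\max_v\Big\{\frac{1+V(v)}2-v^2\Big\},$$
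$$A_2(c,\kappa)=c\int_0^1\Psi\Big(c\,h(x)\sqrt{2x(1-x)/\kappa}\Big)\,h(x)\,dx .$$
We have $V(0)>0$ almost surely and $V(0)<1$ with positive probability, so $1/2<\Psi<1$. On $[-1,1]$, $V$ tends uniformly in probability to $0$ as $\lambda\to\infty$ and to $1$ as $\lambda\to0$. Hence $c/2<A_2<c$, with limit $c/2$ as $\kappa\to0$ and limit $c$ as $\kappa\to\infty$.

THEOREM 1 (Information). *Fix $a,b,c>0$ and let $n,l\to\infty$.*

(a) *If $L/l\to\rho\in(0,\infty]$, then $I_{n,l}(c)\sim A_1(c,\rho)\,l$. In particular, $I_{n,l}(c)\sim l/2$ if $\rho>\rho_0$.*

(b) *If $l/L\to\infty$ and $l/L^3\to0$, then $I_{n,l}(c)\sim cL/2$.*

(c) *If $l/L^3\to\kappa\in(0,\infty)$, then $I_{n,l}(c)\sim A_2(c,\kappa)\,L$.*

(d) *If $l/L^3\to\infty$, then $I_{n,l}(c)\sim cL$.*

*Consequently $I_{n,l}(c)$ has exact order $\min(l,\log n)$, and $I_{n,l}(c)/\operatorname{Var}N(\mathbf z)\to1$ if and only if $l/(\log n)^3\to\infty$.*

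THEOREM 2 (MLE). *Fix $a,b>0$ and $0<c_-<c<c_+<\infty$. Let the data follow the model with weight $c$, and let $n,l\to\infty$ at any relative rate. Put $I=I_{n,l}(c)$ and $S_0=S_{n,l}(c)/\sqrt I$. Let $\Lambda(u)$ be the likelihood ratio of $ce^{u/\sqrt I}$ to $c$.*

(a) *$S_0$ converges in law to $\mathcal N(0,1)$, and $\log\Lambda(u)-uS_0+u^2/2\to0$ in probability, uniformly for bounded $u$.*

(b) *Every maximizer $\hat c$ of the likelihood over $[c_-,c_+]$ satisfies*
$$\sqrt I\,(\log\hat c-\log c)=S_0+o_P(1).$$

(c) *For any prior with a continuous positive density on $[c_-,c_+]$, the posterior law of the local parameter $u$ is within $o_P(1)$ of $\mathcal N(S_0,1)$ in total variation.*

Parts (a) and (b) say that $\log\hat c$ is efficient in the sense of Hájek and Le Cam.

REMARK. Section 3.2 of Liu (1996) states that the log-likelihood is concave in $d$. It has finite limits as $d\to\pm\infty$, however, and so is concave only if it is constant. Part (b) therefore needs a separate argument to exclude distant maxima. We make no claim about maximization over all of $(0,\infty)$.

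## 3. Visible and hidden atoms.

Everything will be deduced from two cases:

- Case I: $L/l\to\rho\in(0,\infty]$, and we put $M=l$.
- Case II: $l/L^3\to\kappa\in(0,\infty)$, and we put $M=L$.

The true weight is allowed to be a sequence $c_n\to c$. Fix $\varepsilon\in(0,1/4)$ and a closed interval $J\subset(0,1)$ with $H(J)\ge1-\varepsilon$. Constants may depend on $\varepsilon$, except those implied by $O(\varepsilon)$. "With high probability" means with probability $1-O(M^{-20})$. The symbol $\lesssim$ denotes an inequality up to a factor $M^C$.

Let $k(j,x)=\binom ljx^j(1-x)^{l-j}$ and $e(j,x)=-\log k(j,x)$. With $\mathrm{KL}$ the Bernoulli divergence, the standard binomial bounds are
$$2l(j/l-x)^2\le l\,\mathrm{KL}(j/l,x)\le e(j,x)\le l\,\mathrm{KL}(j/l,x)+\log(l+1). \tag{2}$$
The map $Kf(x)=\sum_jf(j)k(j,x)$ is a bijection from $\mathbb R^{l+1}$ onto the polynomials of degree at most $l$.

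### 3.1. *General method.*

Let $\eta=\{(x_i,t_i)\}$ be a Poisson process on $[0,1]\times\mathbb R$ with intensity $c_n\nu$, where $\nu(dx,dt)=H(dx)\exp(-e^{-t})\,dt$. We call its points atoms. Put $w_i=e^{-t_i}$ and $G=\sum w_i\delta_{x_i}$. The total mass $|G|$ is Gamma$(c_n)$, and $F=G/|G|\sim\mathscr D(c_nH)$ [Ferguson (1973)]. Given $\eta$, the observations are iid from $p=\Phi/|G|$, where $\Phi(j)=\sum_iw_ik(j,x_i)$.

We use Mecke's formula,
$$\mathscr E\sum_{\xi\in\eta}g(\xi,\eta)=c_n\int\mathscr Eg(\xi,\eta+\delta_\xi)\,\nu(d\xi)$$
[Last and Penrose (2017)]. Write
$$X(D)=\eta(D)-c_n\nu(D),\qquad \bar X(D)=\lim_{r\to\infty}\mathscr E\{X(D\cap\{t\le r\})\mid\mathbf y\}.$$
Let $\mathscr P$ be the law of $\mathbf y$, let $\mathscr P^\xi$ be its law when the atom $\xi=(x,t)$ is added to $\eta$, and let $\mathrm{tv}(\xi)$ be their total variation distance.

LEMMA 2 (Score). *For some $\gamma>0$, $\mathrm{tv}(x,t)\le C(ne^{-t})^\gamma$. The score is $S_{n,l}(c_n)=\bar X([0,1]\times\mathbb R)$. If $D\subset\{t\ge\varepsilon M\}$ is nonrandom and $\mathrm{tv}(x,t)\le Ct^{-6}$ on $D$, then $\|\bar X(D)\|_2\to0$.*

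PROOF. The added atom is sampled with probability at most $\mathscr E\min(1,ne^{-t}/|G|)$, and $|G|$ has a finite negative moment. This gives the first claim.

As a function of the weight, $G$ is a pure jump process with independent increments. The compensation formula and the bound just proved give
$$\partial_d\mathscr P(\mathbf y)=c_n\int\{\mathscr P^\xi(\mathbf y)-\mathscr P(\mathbf y)\}\,\nu(d\xi).$$
By Mecke's formula, the contribution of a set $D$ to the right side is $\mathscr P(\mathbf y)\bar X(D)$. This proves the second claim.

For $D^{(m)}=D\cap\{m\le t<m+1\}$, the same identity gives $\|\bar X(D^{(m)})\|_1\le Cm^{-6}$. Jensen's inequality gives $\|\bar X(D^{(m)})\|_4\le C$. Now use $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ and sum over $m\ge\varepsilon M-1$. □

For $|s|\le1/2$ we define a threshold $T_s$. In Case I, let $T_s(x)=l\{\varphi(x)+s\}$. In Case II, let $L_s=(1+s)L$ and
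$$V_s(j)=\min\Big[L_s,\ \inf_i\{t_i^++e(j,x_i)\}\Big],\qquad T_s(x)=\max_j\Big\{\frac{L_s+V_s(j)}2-e(j,x)\Big\}.$$
In both cases,
$$(s'-s)M/2\le T_{s'}-T_s\le(s'-s)M\qquad(s<s'). \tag{3}$$
Put $R_s=\{t<T_s(x)\}$ and $D_s=R_s\cap\{x\in J\}$. Then $D_s$ lies in the box $B=J\times(-\infty,C_0M]$, where $C_0=\sup\varphi+1$ in Case I and $C_0=3$ in Case II.

In Case II the set $R_s$ is random. An atom attaining a value $V_s(j)<L_s$ belongs to $R_s$. Every point outside $R_s$ satisfies $t+e(j,x)\ge V_s(j)$ for all $j$. So deleting or inserting atoms outside $R_s$ changes neither $V_s$ nor $R_s$; that is, $R_s$ is a stopping set. The strong Markov property for such sets says that, given the atoms in $R_s$, the others form a Poisson process of intensity $c_n\nu$ on its complement [see Last and Molchanov (2022)].

Hence, in both cases, $X(D_s)$ is the conditional expectation of $X(B)$ given the atoms in $R_s$. It is a centered martingale in $s$, and
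$$\mathscr EX(D_s)^2=c_n\mathscr E\nu(D_s),\qquad \|X(D_{s'})-X(D_s)\|_2^2\le c_n|s'-s|M. \tag{4}$$

Call a configuration *regular* if:

- $M^{-C_1}\le|G|\le M$;
- $\#\{i:t_i\le s\}\le C_1(s+M)$ for all $s\ge0$;
- the locations with $t_i\le M^2$ and the endpoints of $J$ are mutually at least $M^{-C_1}$ apart.

For $C_1$ large, $\eta$ is regular with high probability, uniformly over weights in a compact subset of $(0,\infty)$. This follows from Gamma and Poisson tail bounds and a first moment bound on the number of close pairs. A regular configuration has $t_i\ge-\log M$ for all $i$, and
$$\sum_{t_i\ge s}w_i\le C(M+|s|)e^{-s}. \tag{5}$$
In Case II, separating the atoms with $t_i>3L$ also gives
$$e^{-V_s(j)}\le\Phi(j)+e^{-L_s}\lesssim e^{-V_s(j)}. \tag{6}$$

Let $r_0=e^{-\varepsilon M/16}$. Call an atom $(x_0,t_0)$ *isolated* if there is a polynomial $P$ of degree at most $l-2$, nonnegative on $[0,1]$, with $P(x_0)=1$ and $1/2\le P\le2$ on $[x_0-r_0,x_0+r_0]$, such that
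$$\sum_{i\ne0}w_iP(x_i)\le r_0^4w_0,\qquad \Big[\sum_jf(j)^2\Big\{\frac{\Phi(j)}n+\frac1{n^2}\Big\}\Big]^{1/2}\le r_0^4w_0. \tag{7}$$
The second inequality is required both for $Kf=P$ and for $Kf=(x-x_0)^2P$. Locating an atom by a polynomial that vanishes at the others is a classical device in moment problems; see Wu and Yang (2020) for its use with mixtures.

Sections 3.2 and 3.3 establish the following two properties.

(P1) With high probability, every atom in $D_{-\varepsilon}$ is isolated.

(P2) $\|\bar X(B\setminus D_\varepsilon)\|_2+\|\bar X(\{t>C_0M\})\|_2\to0$.

PROPOSITION 1 (Recovery). *Under* (P1) *there are statistics $\hat N$ and $\hat\nu$, not depending on the sequence $c_n$, such that*
$$\|\hat N-\eta(D_{-\varepsilon})\|_2+\|\hat\nu-\nu(D_{-\varepsilon})\|_2=O(\log M). \tag{8}$$
*In Case I the same holds in $L^4$. If* (P2) *also holds, then for large $n$,*
$$\|S_{n,l}(c_n)-X(D_0)\|_2^2+\|S_{n,l}(c_n)-(\hat N-c_n\hat\nu)\|_2^2=O(\varepsilon)M. \tag{9}$$

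PROOF. We first compare two regular configurations $\eta,\eta'$ whose laws satisfy $\|\sqrt p-\sqrt{p'}\|\le2M^{12}/\sqrt n$, in Euclidean norm. Let $(x_0,t_0)\in B$ be an isolated atom of $\eta$. Since $(\sqrt p+\sqrt{p'})^2\lesssim\Phi+1/n$, the Cauchy–Schwarz inequality and (7) give $|\sum f(p-p')|\lesssim r_0^4w_0$ for both choices of $f$. Therefore
$$\int P\,dF'=\{1+o(1)\}\frac{w_0}{|G|},\qquad\int(x-x_0)^2P\,dF'\lesssim r_0^4w_0 .$$
The region $|x-x_0|>r_0$ thus contributes $\lesssim r_0^2w_0$ to the first integral. So $G'[x_0-r_0,x_0+r_0]$ is within a factor $M^C$ of $w_0$. By (5), the heaviest atom $(x',t')$ of $\eta'$ in this interval has $t'=t_0+O(\log M)$. By separation, $x'\in J$ and this matching of atoms is injective.

The thresholds $T_{-\varepsilon}$ of the two configurations differ by $O(\log M)$. In Case I they are equal. In Case II, use (6), $1/n\le e^{-L_{-\varepsilon}}$, and the inequality $\Phi'\lesssim\Phi+1/n$ together with its reverse. Moving $x\in J$ by $r_0$ changes a threshold by $o(1)$, by the Hölder continuity of $\varphi$ or by the bound $|\partial_xe|\le Cl$ on $J$.

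Let $\hat p$ be the empirical law of the data. Call a configuration *admissible* if it is regular, all the atoms in its own $D_{-\varepsilon}$ are isolated, and $\|\sqrt p-\sqrt{\hat p}\|\le M^{12}/\sqrt n$. For each of the finitely many data sets, choose an admissible configuration. Let $\hat N$ and $\hat\nu$ be the number of atoms in, and the $\nu$-measure of, its $D_{-\varepsilon}$. Set both to $0$ if there is no such configuration. Both statistics are $O(M)$.

Since $\mathscr E\|\sqrt p-\sqrt{\hat p}\|^2\le(l+1)/n\le CM^3/n$, the true $\eta$ is admissible with high probability. On that event, matching in both directions and (3) give
$$\eta(D_{-\varepsilon-s_0})\le\hat N\le\eta(D_{-\varepsilon+s_0}),\qquad|\hat\nu-\nu(D_{-\varepsilon})|\le C\log M,$$
with $s_0=C\log M/M$. Now (8) follows from (3) and (4); the exceptional event is negligible by Hölder's inequality. In Case I the difference between the two bounding counts is Poisson with mean $O(\log M)$, which gives the $L^4$ bound.

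The variables $X(J^c\times(-\infty,C_0M])$ and $X(D_\varepsilon\setminus D_{-\varepsilon})$ have second moments $O(\varepsilon)M$. By Lemma 2 and (P2),
$$\|S_{n,l}(c_n)-\mathscr E\{X(D_{-\varepsilon})\mid\mathbf y\}\|_2^2=O(\varepsilon)M.$$
By (8), $X(D_{-\varepsilon})$ is within $O(\log M)$ in $L^2$ of $\hat N-c_n\hat\nu$, and hence so is its conditional expectation. Finally, (4) compares $X(D_{-\varepsilon})$ with $X(D_0)$. □

### 3.2. *At most logarithmically many trials.*

We now treat Case I. The function $Q$ enters through the inequalities
$$\sup_{z\in\mathbb C}|Kf(z)|e^{-lQ(z)}\le\|f\|_\infty\le(l+1)\sup_{z\in\mathbb C}|Kf(z)|e^{-lQ(z)}. \tag{10}$$
The first is the binomial theorem. For the second, normalize the supremum to $1$ and put $z=v/(1+v)$. Then $|\sum_jf(j)\binom ljv^j|\le(1+|v|)^l$. Cauchy's estimate on $|v|=x/(1-x)$ gives $|f(j)|k(j,x)\le1$, and we integrate over $x\in(0,1)$.

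Put $\psi=\varphi+Q$. By (1),
$$\mu=\frac{\Delta\psi}{2\pi}=2c\varphi H+(1-\theta)\omega$$
is a probability measure. By uniqueness in Lemma 1, it is invariant under conjugation. We discretize $\mu$, as is usual in weighted polynomial approximation [Saff and Totik (1997)], using atoms of $G$ as the real zeros.

LEMMA 3 (Node polynomial). *Fix $\beta>0$. With high probability there is a polynomial $\Pi$ of degree $\beta l+o(l)$, nonnegative on $\mathbb R$, with the following properties.*

(i) *Its real zeros are double, and they are the $x_i$ with $t_i<\beta l\varphi(x_i)$. Its other zeros are simple and lie in $\{\varphi=\rho/2\}$.*

(ii) *Distinct zeros are at least $l^{-C}$ from each other and from $0$ and $1$.*

(iii) *Uniformly over $z\in\mathbb C$, zeros $z_*$, and integers $m$ between $0$ and the multiplicity of $z_*$,*
$$\log\Big|\frac{\Pi(z)}{(z-z_*)^m}\Big|\le\beta l\psi(z)+o(l)\{1+Q(z)\}.$$
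*Equality holds at $z=z_*$ when $m$ is the multiplicity.*

*If instead $c_n\to c'\in(0,c)$, with $\varphi$ still defined by $c$, the same holds except that $\Pi$ may have additional double zeros in $(0,1)$.*

PROOF. Take as nodes the $x_i$ in (i), together with an independent Poisson process of intensity $\beta l(1-\theta)\omega/2$. If $c'<c$, add independent Poisson nodes of intensity $(c-c')\beta l\varphi H$. The nodes form a Poisson process of intensity $\beta l\mu/2+o(l)H$. Each node $z_*$ supplies the two zeros $z_*$ and $\bar z_*$.

Let $\chi(z,z')=|z-z'|/\sqrt{(1+|z|^2)(1+|z'|^2)}$ be the chordal distance, and put $\Gamma=\log\chi$. The measure $\omega$ has an $L^{3/2}$ density with respect to spherical area. So, for some $\gamma>0$, balls of radius $r$ have $(H+\omega)$-measure $O(r^\gamma)$, and the $r$-neighborhood of the real circle has $\omega$-measure $O(r^\gamma)$. Put $r_1=l^{-C}$ with $C$ large. A first moment bound shows that, with high probability, the distinct zeros and the points $0,1,\infty$ are mutually $3r_1$ apart in $\chi$.

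A bounded harmonic function on $\mathbb C$ is constant, so for some constant $b_0$,
$$\psi(z)=b_0+\tfrac12\log(1+|z|^2)+\int\Gamma(z,z')\,\mu(dz').$$
Define $\Pi(z)=e^{\beta lb_0}\prod(z-z_*)/\sqrt{1+|z_*|^2}$, the product running over the zeros with multiplicity. Then
$$\log|\Pi(z)|=\beta lb_0+\sum\{\Gamma(z,z_*)+\tfrac12\log(1+|z|^2)\}. \tag{11}$$

The kernel $\Gamma_1=\max(\Gamma,\log r_1)$ is $O(\log l)$ and has Lipschitz constant $1/r_1$. Also $\int(\Gamma_1-\Gamma)\,d\mu\to0$ uniformly in $z$. Apply Bernstein's inequality for Poisson sums on a net of mesh $r_1/l$. With high probability, the degree is $\beta l+o(l)$ and, uniformly in $z$,
$$\sum\Gamma_1(z,z_*)=\beta l\int\Gamma(z,z')\,\mu(dz')+o(l).$$
Since $\log(1+|z|^2)\le\log2+2Q(z)$, the right side of (11) with $\Gamma_1$ in place of $\Gamma$ equals $\beta l\psi(z)+o(l)\{1+Q(z)\}$.

Dividing $\Pi$ by $z-z_*$ replaces one summand of (11) by $-\frac12\log(1+|z_*|^2)=O(\log l)$. In the remaining summands $\Gamma\le\Gamma_1$, with equality at $z=z_*$ once all copies of $z_*$ are removed. This proves (iii). □

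PROOF OF (P1) IN CASE I. Assume that $\eta$ is regular, and take $\beta=1-\varepsilon/(2C_0)$. An atom $(x_0,t_0)\in D_{-\varepsilon}$ has $t_0\le\beta l\varphi(x_0)-\varepsilon l/2$, so $x_0$ is a double zero of $\Pi$. Let $P$ be $\Pi(z)/(z-x_0)^2$, normalized to equal $1$ at $x_0$. Its degree is at most $l-2$. By (iii), both $|P(z)|$ and $|(z-x_0)^2P(z)|$ are at most
$$w_0\exp[\beta l\psi(z)-\varepsilon l/2+o(l)\{1+Q(z)\}]. \tag{12}$$

Since $\beta<1$ and $l\sup\varphi\le L/2+o(l)$, inequality (10) gives $\|f\|_\infty\le w_0\sqrt n\,e^{-\varepsilon l/2+o(l)}$. This implies the second part of (7). For the first part, $P$ vanishes at the other atoms with $t_i<\beta l\varphi(x_i)$. Over the remaining atoms, $\sum e^{\beta l\varphi(x_i)-t_i}=O(l)$ by regularity, and (12) applies. Finally, (ii) bounds $P'/P$ by a power of $l$ on $[x_0-r_0,x_0+r_0]$, so $1/2\le P\le2$ there. □

Additional real zeros do not affect this proof. Hence (P1) and the $L^4$ form of (8) also hold when $c_n\to c'\in(0,c)$.

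Property (P2) follows from Lemma 2 and the next result. Its proof is an integration by parts of the kind used in the Malliavin calculus for jump processes [Bismut (1983)].

LEMMA 4 (Hidden atoms). *In Case I, $\mathrm{tv}(x,t)\le Ct^{-6}$ whenever $t\ge l\{\varphi(x)+\varepsilon\}$.*

PROOF. Let $\delta=\varepsilon/\{5(\sup\varphi+\varepsilon)\}$, so that $l\varphi(x)\le(1-5\delta)t$. Put
$$\mathbf v=e^{-t}k(\cdot,x),\qquad\sigma=n^{-1/2}e^{-2\delta t},\qquad Y=\Phi+\sigma W,$$
where $W$ is an independent standard normal vector in $\mathbb R^{l+1}$.

*Step 1: smoothing.* For $x'\in(1-s)j/l+[0,s]$ we have $\mathrm{KL}(j/l,x')\le-\log(1-s)$. Since $t\ge\varepsilon l$, (2) shows that $e(j,\cdot)\le\delta t/2$ on an interval of fixed length. That interval contains an atom with $t_i\le\delta t/2$, except with probability $e^{-t/C}$. So, with probability $1-O(t^{-6})$, we have $\min_j\Phi(j)\ge e^{-\delta t}$ and $\|W\|_\infty\le t$.

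On this event, adding $\sigma W$ changes each coordinate of $\Phi$ or $\Phi+\mathbf v$ by a relative amount at most $n^{-1/2}te^{-\delta t}$. By the Hellinger bound for products, the law of $n$ draws from the normalized vector changes by $O(te^{-\delta t})$ in total variation. It therefore suffices to bound the total variation distance between $Y$ and $Y+\mathbf v$.

*Step 2: interpolation.* Let $\mathsf A$ be the matrix with the two columns
$$w_ik(\cdot,x_i),\qquad w_ix_i(1-x_i)\,\partial_xk(\cdot,x_i)$$
for each atom with $t_i\le t^2$. Put $\Sigma=\mathsf A\mathsf A^{\mathsf T}+\sigma^2\mathrm{Id}$ and
$$\Xi=(\mathbf v^{\mathsf T}\Sigma^{-1}\mathbf v)^{1/2}=\sup\{e^{-t}|Kf(x)|:f^{\mathsf T}\Sigma f\le1\}.$$
We claim that $\Xi\le e^{-\delta t}$ with probability $1-O(t^{-6})$. If $f^{\mathsf T}\Sigma f\le1$ and $q=Kf$, then at these atoms, and for all complex $z$,
$$|q(x_i)|\le e^{t_i},\qquad x_i(1-x_i)|q'(x_i)|\le e^{t_i},\qquad|q(z)|\le\sigma^{-1}e^{lQ(z)}. \tag{13}$$

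Suppose that $t\le l^3$, and use Lemma 3 with $\beta=1+\delta$. Its exceptional probability is $O(l^{-20})=O(t^{-6})$. Since $\deg\Pi>l$, the function $q/\Pi$ is the sum of its principal parts. At a real zero, their coefficients are at most $e^{o(l)}$, by (13) and Lemma 3. Nonreal zeros occur only if $\rho<\infty$. At such a zero $\varphi(z_*)=\rho/2$, so
$$|q(z_*)|\le e^{l\psi(z_*)+2\delta t+o(l)},\qquad |q(z_*)/\Pi'(z_*)|\le e^{2\delta t+o(l)}.$$
Multiplying the principal parts by $\Pi(x)$ and using (iii) again, we get
$$\Xi\le\exp\{-t+(1+\delta)l\varphi(x)+2\delta t+o(l)\}\le e^{-\delta t}.$$

Suppose instead that $t>l^3$. Choose $l+1$ intervals in $[1/3,2/3]$ whose lengths and gaps are of order $1/l$. Each contains an atom with $t_i\le t/2$, except with total probability $(l+1)e^{-t/(Cl)}=O(t^{-6})$. Lagrange interpolation at these atoms gives $\Xi\le(l+1)(Cl)^le^{-t/2}\le e^{-\delta t}$. The claim follows.

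*Step 3: integration by parts.* Let $U=\mathsf A^{\mathsf T}\Sigma^{-1}\mathbf v$ and $U'=\sigma\Sigma^{-1}\mathbf v$. Then
$$\mathbf v=\mathsf AU+\sigma U',\qquad|U|^2+|U'|^2=\Xi^2.$$
Let $\iota$ be the indicator of $\{\Xi\le e^{-\delta t}\}$, and let $g$ be smooth, with $|g|\le1$ and bounded gradient. We split $\mathscr E\{\iota\,\mathbf v\cdot\nabla g(Y)\}$ according to this decomposition of $\mathbf v$. By Gaussian integration by parts, the term from $\sigma U'$ is $\mathscr E\{\iota\,(U'\cdot W)g(Y)\}$, which is at most $e^{-\delta t}$ in absolute value.

By Mecke's formula, the term from $\mathsf AU$ equals
$$c_n\mathscr E\int_0^1\!\!\int_{e^{-t^2}}^\infty\iota\,\big\{U_1\,w\,\partial_wg(Y)+U_2\,x'(1-x')\,\partial_{x'}g(Y)\big\}\frac{e^{-w}}w\,dw\,h(x')\,dx'.$$
Here all quantities are evaluated after inserting an atom of weight $w$ at $x'$, and $U_1,U_2$ are the two entries of $U$ belonging to that atom.

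With everything else fixed, $\Xi^2$, $U_1$ and $U_2$ are rational functions of degree $O(l^2)$ in either $w$ or $x'$. Thus $\iota U_1$ and $\iota U_2$ have $O(l^2)$ monotone pieces. They are bounded by $e^{-\delta t}$, so their total variations are $O(l^2e^{-\delta t})$. The functions $e^{-w}$ and $x'(1-x')h(x')$ are bounded and of bounded variation, and $\int_{e^{-t^2}}^\infty e^{-w}dw/w=O(t^2)$. Integrating by parts in $w$ and in $x'$, respectively, we obtain
$$|\mathscr E\{\iota\,\mathbf v\cdot\nabla g(Y)\}|\le Cl^2t^2e^{-\delta t}.$$
Apply this to $g(\cdot+s\mathbf v)$ and integrate over $0\le s\le1$. The result is
$$|\mathscr Eg(Y+\mathbf v)-\mathscr Eg(Y)|\le2\mathscr E(1-\iota)+Cl^2t^2e^{-\delta t}=O(t^{-6}).\qquad\square$$

### 3.3. *Trials of order $(\log n)^3$.*

We now treat Case II. Put $r=\sqrt{L/l}$, which has order $1/L$.

PROOF OF (P1) IN CASE II. With high probability, $\eta$ is regular and at most $(\log L)^2$ atoms with $t_i\le3L$ lie within $4r$ of any one point of $J$. Work on this event, and let $(x_0,t_0)\in D_{-\varepsilon}$ be an atom. For some $j$,
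$$1/k(j,x_0)\le w_0\exp[\{L_{-\varepsilon}+V_{-\varepsilon}(j)\}/2]\le w_0e^{L_{-\varepsilon}}. \tag{14}$$
By (2), $|j/l-x_0|\le r$. Let $x_1,\dots,x_m$ be the other locations within $4r$ of $x_0$ that have $t_i\le3L$. Let $k'$ be the binomial kernel with $l'=l-2m-2$ trials, and define
$$P(x)=\frac{k'(j,x)}{k'(j,x_0)}\prod_{i=1}^m\Big(\frac{x-x_i}{x_0-x_i}\Big)^2 .$$
Factors of size $l^{O(m+1)}$ are $e^{o(L)}$. Hence separation and (14) give $P(x)\le w_0e^{L+o(L)}k'(j,x)$. If $|x-x_0|>4r$, then $|j/l'-x|\ge2r$ and $k'(j,x)\le e^{-7L}$. The atoms with $t_i>3L$ have total mass $\lesssim e^{-3L}$. This proves the first part of (7).

For the second part, substitute $x-x_i=(1-x_i)x-x_i(1-x)$ and $1=x+(1-x)$. Both vectors $f$ are then seen to be supported on $j\le j'\le j+2m+2$, with $|f(j')|\le e^{o(L)}/k(j,x_0)$.

For these $j'$ we have $k(j',x)\le e^{o(L)}k(j,x)$ on a fixed compact neighborhood of $J$ in $(0,1)$, and $k(j',x)\le e^{-l/C}$ outside it. By (6), $\Phi(j')+1/n\le e^{-V_{-\varepsilon}(j)+o(L)}$. Therefore (14) gives
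$$\sum_{j'}f(j')^2\{\Phi(j')/n+1/n^2\}\le w_0^2e^{-\varepsilon L+o(L)}.$$
Finally, $P'/P$ is bounded by a power of $L$ within $r_0$ of $x_0$, so $1/2\le P\le2$ there. □

PROOF OF (P2) IN CASE II. Lemma 2 disposes of $\{t>3L\}$. Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ is the contribution of the atoms in $R_\varepsilon$. For regular $\eta$, the definition of $T_\varepsilon$ and (5) give
$$\Phi_1(j)\lesssim\exp[-\{L_\varepsilon+V_\varepsilon(j)\}/2].$$
If $V_\varepsilon(j)<L_\varepsilon$, then $\Phi_0(j)\ge e^{-V_\varepsilon(j)}$. Otherwise $\Phi_1(j)\lesssim e^{-L_\varepsilon}$. In either event,
$$(\sqrt\Phi-\sqrt{\Phi_0})^2\le\min(\Phi_1,\Phi_1^2/\Phi_0)\lesssim n^{-1-\varepsilon}.$$
Summing over $j$ and normalizing cost only a power of $M$. Hence $\mathbf y$ can be coupled to agree, with high probability, with a sample $\mathbf y^0$ drawn from the normalized $\Phi_0$.

For $|g|\le1$, the strong Markov property gives $\mathscr E\{X(B\setminus D_\varepsilon)g(\mathbf y^0)\}=0$. By the Cauchy–Schwarz inequality, $\|\bar X(B\setminus D_\varepsilon)\|_1=O(M^{-9})$. Its $L^4$ norm is $O(\sqrt M)$, and interpolation completes the proof. □

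LEMMA 5 (Visible count). *Let $A=A_1(c,\rho)$ in Case I and $A=A_2(c,\kappa)$ in Case II. Then $c_n\nu(D_0)/M$ converges in $L^2$ to a constant $A_J=A+O(\varepsilon)$, and $X(D_0)/\sqrt M$ converges in law to $\mathcal N(0,A_J)$.*

PROOF. In Case I, $\nu(D_0)=l\int_J\varphi\,dH+O(1)$ and $\eta(D_0)$ is Poisson.

In Case II, $L/2-\log(l+1)\le T_0\le L$. By (2), $T_0(x)$ involves only indices with $|j/l-x|\le r$ and atoms with $t_i\le L$ and $|x_i-x|\le2r$. For fixed $x\in J$, rescale by
$$j/l=x+v\sqrt{2x(1-x)L/l},\qquad x_i=x+v_i\sqrt{2x(1-x)L/l},\qquad t_i=L\tau_i .$$
By (2) and Taylor's formula, $e(j,x_i)/L=(v-v_i)^2+o(1)$ uniformly on bounded sets. On the relevant window, the rescaled intensity converges in total variation to $\lambda\,dv\,d\tau$ on $\{\tau>0\}$, where $\lambda=c\,h(x)\sqrt{2x(1-x)/\kappa}$. Thus $\mathscr ET_0(x)/L\to\Psi(\lambda)$, and bounded convergence gives the limit of $c_n\mathscr E\nu(D_0)/L$.

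Cut $J$ into $O(L)$ strips of width between $4r$ and $8r$. Their contributions to $\nu(D_0)$, and likewise to $X(D_0)$, are $1$-dependent with bounded fourth moments. In particular, $\operatorname{Var}\nu(D_0)=O(L)$. A sum of $O(L)$ such variables whose variance has exact order $L$ is asymptotically normal [Berk (1973)]. The variance of the centered variable $X(D_0)$ is given by (4). □

## 4. An example: the arcsine shape.

For $H=\mathrm{Beta}(1/2,1/2)$ both constants simplify.

THEOREM 3 (Arcsine shape). *Let $a=b=1/2$. If $\rho\ge1/c+\log4$, then $A_1(c,\rho)=1/2$. Otherwise $A_1(c,\rho)=s/2$, where $s\in(0,1)$ is the unique solution of*
$$s/c+(1+s)\log(1+s)+(1-s)\log(1-s)=\rho. \tag{15}$$
*Moreover, $A_2(c,\kappa)=c\,\Psi\{c\sqrt2/(\pi\sqrt\kappa)\}$.*

PROOF. Let $g$ be the Green function of the complement of $[0,1]$ with pole at infinity. Then $\Delta g=2\pi H$ and $Q=\log\cosh g$. For $0<s\le1$, put $\bar g=\min(g,\operatorname{artanh}s)$ and
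$$\varphi=s/(2c)+s\bar g-\log\cosh\bar g .$$
This function is continuously differentiable across the ellipse $g=\operatorname{artanh}s$. It satisfies (1) with $\theta$ the indicator of the inside of the ellipse, which is the whole plane if $s=1$. Twice its maximum is the left side of (15), which increases from $0$ to $1/c+\log4$. So the stated $s$, or $s=1$, gives the solution in Lemma 1, and $c\int\varphi\,dH=s/2$. The last claim holds because $h(x)\sqrt{x(1-x)}=1/\pi$. □

For this shape, therefore, the information is asymptotically $l/2$ as $l\to\infty$ all the way up to $l=c\log n/(1+c\log4)$.

## APPENDIX

PROOF OF LEMMA 1. Let $\Gamma$ be the logarithm of the chordal distance. For $0\le T\le\rho/2$ in $L^2(H)$ and $0\le\theta\le1$ in $L^2(\omega)$, put $m=2cTH-\theta\omega$. Subject to $m$ having total mass zero, minimize
$$-\iint\Gamma\,dm\,dm+2c\int T^2\,dH-\rho\int\theta\,d\omega .$$
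Balls of radius $r$ have $(H+\omega)$-measure $O(r^\gamma)$, so $\sup_z\int\Gamma(z,\cdot)^2\,d(H+\omega)<\infty$. The first term is therefore weakly continuous, and a minimizer exists.

Without the constraint, the total mass takes both signs, so there is a Lagrange multiplier. Thus, for some constant $b_1$, the function $\varphi=b_1+\int\Gamma(\cdot,z')\,m(dz')$ satisfies, almost everywhere,
$$T=\min(\varphi^+,\rho/2),\qquad\theta=1\text{ on }\{\varphi<\rho/2\},\qquad\theta=0\text{ on }\{\varphi>\rho/2\}.$$
The bound on balls makes $\varphi$ Hölder continuous, and $\Delta\varphi=2\pi m$.

On $\{\varphi>\rho/2\}$ the function is subharmonic. If that set were nonempty, the maximum principle would make $\varphi$ constant on the sphere, whereas $m=c\rho H\ne0$. Superharmonicity excludes $\{\varphi<0\}$ in the same way. This proves existence. The difference of two solutions is subharmonic where it is positive, and it cannot be a positive constant by (1). This proves uniqueness.

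Taking total masses in (1) gives $2A_1=\int\theta\,d\omega\le1$. If $A_1=0$, then $\theta=0$ almost everywhere and $\varphi\equiv\rho/2$, a contradiction. Also $\min\varphi\le1/(2c)$. By the Cauchy–Schwarz inequality,
$$\sup\varphi-\min\varphi\le C\{1+\|\varphi\|_{L^2(H)}\}\le C\{1+(\sup\varphi)^{1/2}\},$$
with $C$ independent of $\rho$. So $\sup\varphi$ is bounded in $\rho$. For large $\rho$ we therefore have $\theta\equiv1$ and $A_1=1/2$, and uniqueness shows that $\varphi$ no longer depends on $\rho$.

Finally, $\omega\{\varphi<\rho/2\}\le2A_1\le c\rho$. The function $\varphi$ is the sum of a superharmonic function and the logarithmic potential of $2c\varphi H$, whose Hölder constant is $O(\rho)$. Averaging over a disc of radius $r\le1$ about $x\in[0,1]$ gives, for some $\gamma'>0$,
$$\varphi(x)/\rho\ge\tfrac12-C\rho/r^2-Cr^{\gamma'}.$$
Letting $\rho\to0$ and then $r\to0$ shows that $A_1/\rho\to c/2$. □

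PROOF OF THEOREM 1. Parts (a) and (c) follow from (4), (9) and Lemma 5 on letting $\varepsilon\to0$.

For the other parts, regard the data as the full $n\times l$ binary array, for which $\mathbf y$ is sufficient. Keeping only $l'\le l$ columns replaces the score by its conditional expectation. Hence
$$\|S_{n,l}-S_{n,l'}\|_2^2=I_{n,l}-I_{n,l'}\ge0. \tag{16}$$
In (b), compare $l$ with $\lfloor L/\rho\rfloor$ and $\lfloor\kappa L^3\rfloor$. All limit points of $I_{n,l}/L$ lie between $A_1(c,\rho)/\rho$ and $A_2(c,\kappa)$, and we let $\rho,\kappa\to0$. In (d), they lie between $A_2(c,\kappa)$ and $c$, and we let $\kappa\to\infty$.

Every sequence has a subsequence in one of the four regimes. Since $0<A_1\le c\rho/2$ and $c/2<A_2<c$, the final assertions follow. All these limits were proved for $c_n\to c$, so we also have, for large $n$ and $l$,
$$\sup_{c_-\le c'\le c_+}I_{n,l}(c')\le C\min(l,L). \tag{17}$$
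□

PROOF OF THEOREM 2. By passing to subsequences, we may assume one of the four regimes. We continue to work with the binary array. Put $c_u=ce^{u/\sqrt I}$, let $\mathscr P_u$ be the corresponding law, and write $S_u=\partial_u\log\Lambda(u)=S_{n,l}(c_u)/\sqrt I$.

*Local behavior.* For every $\varepsilon'>0$ there is a statistic $Z$ such that, for every $u_0$,
$$\limsup\ \sup_{|u|\le u_0}\|S_u-(Z-u)\|_{L^2(\mathscr P_u)}\le\varepsilon'(1+u_0). \tag{18}$$
In Cases I and II, take $Z=(\hat N-c\hat\nu)/\sqrt I$ with $\varepsilon$ small. Then (18) follows from (9), because $c\hat\nu/I=1+O(\varepsilon)$ in $L^2$ by (3), (8) and Lemma 5. In regimes (b) and (d), construct $\hat N$ and $\hat\nu$ from $\lfloor L/\rho\rfloor$ or $\lfloor\kappa L^3\rfloor$ columns, with $\rho$ small or $\kappa$ large, and use (16).

The same comparisons put $S_0$ arbitrarily close in $L^2$ to a variable $X(D_0)/\sqrt I$. By Lemma 5, $S_0$ is asymptotically standard normal.

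The derivative of $\Lambda(u)e^{-uZ+u^2/2}$ is the function itself multiplied by $S_u-Z+u$. Hence, for fixed $u_0$ and $z_0$,
$$\mathscr E_0\Big[1_{\{|Z|\le z_0\}}\sup_{|u|\le u_0}\big|\Lambda(u)e^{-uZ+u^2/2}-1\big|\Big]\le e^{u_0z_0+u_0^2/2}\int_{-u_0}^{u_0}\mathscr E_u|S_u-Z+u|\,du .$$
Let $n,l\to\infty$, then $\varepsilon'\to0$, then $z_0\to\infty$. Together with (18) at $u=0$, this proves (a).

*Distant values.* We follow the general plan of Ibragimov and Has'minskii (1981). Keep $l'=\min(l,\lfloor L\rfloor)$ columns. Along a subsequence these data fall under Case I, and $l'$ has the order of $I$. Construct $\hat N$ with $c_+$ in place of $c$, choosing $\varepsilon$ so small that $\nu(D_{-\varepsilon})\ge l'/C$. Put $\tilde c=\hat N/\nu(D_{-\varepsilon})$.

As noted in Section 3.2, the $L^4$ form of (8) holds along every convergent sequence of weights in $[c_-,c_+]$. Since $\eta(D_{-\varepsilon})$ is Poisson,
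$$\sup_{c_-\le c'\le c_+}\mathscr E_{c'}|\tilde c-c'|^4\le C/I^2 .$$
Let $\Omega_0=\{|\tilde c-c|\le z_0/\sqrt I\}$. Then $\mathscr P_0(\Omega_0)\ge1-Cz_0^{-4}$. From now on restrict $u$ so that $c_u\in[c_-,c_+]$. For $|u|\ge u_0\ge Cz_0$ we have $\mathscr P_u(\Omega_0)\le Cu^{-4}$. By (17) and the Cauchy–Schwarz inequality,
$$\mathscr E_0\Big[1_{\Omega_0}\sup_{u\ge u_0}\Lambda(u)\Big]\le\mathscr P_{u_0}(\Omega_0)+\int_{u\ge u_0}\mathscr E_u(|S_u|1_{\Omega_0})\,du\le C/u_0,$$
and similarly for $u\le-u_0$. Since $\Lambda(0)=1$, the maximizing $u$ is bounded in probability. Part (b) now follows from (a).

Finally, $\mathscr E_0[1_{\Omega_0}\int_{|u|\ge u_0}\Lambda(u)\,du]\le Cu_0^{-3}$. The posterior tails are therefore negligible, and the expansion in (a) gives (c). □
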